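# A short proof that the integrality ratio for MAX CUT is the Goemans–Williamson constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In MAX CUT one looks for a bipartition of a graph that separates as many edges as possible. Goemans and Williamson proved that the maximum cut is at least $\alpha\simeq0.87856$ times the value of a semidefinite relaxation. Feige and Schechtman proved that $\alpha$ cannot be replaced by a larger constant.

We give short proofs of two known results:

1. The theorem of Feige and Schechtman, with the exact constant $\alpha$, for finite simple unweighted graphs.
2. The inequality from which we derive it, namely Borell's Gaussian inequality for a single $[-1,1]$-valued function of mean zero.

Kindler and O'Donnell observed that at the angle $\pi/4$ the second result follows from a triangle inequality. We pass from $\pi/4$ to every angle between $\pi/4$ and $\pi/2$ by expanding one quadratic form. Symmetrization, semigroup interpolation and stochastic calculus are not needed.

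## 1 The Relaxation of Goemans and Williamson

Let $G=(V,E)$ be a graph. The size of its largest cut is

$$\mathrm{opt}=\max_{x_i\in\{-1,1\}}\ \sum_{ij\in E}\frac{1-x_ix_j}{2}.$$

Allowing unit vectors, of any dimension, in place of signs gives a semidefinite program (SDP) with value

$$\mathrm{sdp}=\max_{|v_i|=1}\ \sum_{ij\in E}\frac{1-v_i\cdot v_j}{2}.$$

The algorithm of [7] solves this program and splits the vectors by a random hyperplane through the origin. Two vectors at angle $\theta$ are separated with probability $\theta/\pi$. Comparing edge by edge gives $\mathrm{opt}\ge\alpha\cdot\mathrm{sdp}$, where

$$\alpha=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}.$$

The quotient is at least 1 on $(0,\pi/2]$ and at $\pi$, and it equals $8/9$ at $2\pi/3$. So the minimum is attained at some $\theta^*\in(\pi/2,\pi)$. Numerically, $\theta^*\simeq2.331$.

## 2 The question and earlier answers

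The *integrality ratio* is the infimum of opt/sdp over graphs with at least one edge. The main theorem of Feige and Schechtman [6, Theorem 1] says that it equals $\alpha$.

**Theorem 1** *For every $\epsilon>0$, some finite simple unweighted graph satisfies $\mathrm{opt}/\mathrm{sdp}\le\alpha+\epsilon$.*

Our question is how little is needed to prove this.

The proof in [6] joins points of a high dimensional sphere whose angle is about $\theta^*$. Its hard step shows that no cut is much better than a hemisphere. This uses two-point symmetrization, after Baernstein and Taylor [1], and a compactness argument in the space of closed sets.

Later treatments, such as that of O'Donnell and Wu [16], replace the sphere by Gaussian space. There the hard step becomes the following case of a theorem of Borell [2].

**Theorem 2** *Let $X,Z$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $f:\mathbb R^d\to[-1,1]$ be measurable with $\mathbb Ef(X)=0$. Then for $0<\beta\le\pi/2$,*

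$$\mathbb E\big[f(X)\,f(X\cos\beta+Z\sin\beta)\big]\le1-\frac{2\beta}{\pi}.\tag{1}$$

Borell's proof also uses symmetrization. Other proofs use induction on the discrete cube and the central limit theorem [4], stochastic calculus [5], or the calculus of variations [8]. The simplest earlier proof that we know is by Mossel and Neeman [14]. They compose the bivariate normal distribution function with the inverse of the univariate one, and apply this function to the Ornstein–Uhlenbeck evolution of $f$. They then differentiate in time and integrate by parts to obtain monotonicity. All these proofs give more than Theorem 2, since they allow an arbitrary mean.

Kindler and O'Donnell [13], building on an idea of Kane [11], found a much easier argument for the angles $\beta=\pi/(2k)$, with $k$ an integer. At $\beta=\pi/4$ it bounds the integrality ratio by about $0.87868$. This falls just short of Theorem 1, which requires $\beta=\pi-\theta^*\simeq46.4^\circ$.

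We close this gap. We subtract from the left side of (1) a multiple of the same expression at $\pi/4$, and show directly that half-spaces maximize the difference. This is Lemma 8. We have not seen it elsewhere, and it is the only step that we claim as new.

Two older ideas enter that lemma. Operators that are positive only on linear functions appear in the bound of Davie and Reeds for Grothendieck's constant (see [10]), and in the MAX CUT gaps of Khot and O'Donnell [12]. The final computation is the usual one behind the reversed Cauchy–Schwarz inequality for a form with one positive direction.

### 2.1 Organization

Section 3.1 builds the graphs and derives Theorem 1 from Theorem 2. Section 3.2 proves Theorem 2, and can be read first.

### 2.2 Notation and standard facts

Throughout, $X$ and $Z$ are as in Theorem 2, and $X_\beta=X\cos\beta+Z\sin\beta$. By comparing covariances, $(X_\beta,X_{\beta'})$ has the same law as $(X,X_{|\beta'-\beta|})$. Write

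$$\langle f,g\rangle=\mathbb E f(X)g(X),\qquad T_\beta f(x)=\mathbb Ef(x\cos\beta+Z\sin\beta),\qquad K_f(\beta)=\langle f,T_\beta f\rangle .$$

Thus $T_\beta$ is symmetric, and $K_f(\beta)$ is the left side of (1).

A *half-space function* is $h(x)=\operatorname{sign}(e\cdot x)$, where $e$ is a unit vector. It satisfies

$$K_h(\beta)=1-\frac{2\beta}{\pi}\qquad(0\le\beta\le\pi).\tag{2}$$

Indeed, the line normal to $(e\cdot X,e\cdot Z)$ is a uniformly random line through the origin of the plane. It separates $(1,0)$ from $(\cos\beta,\sin\beta)$ with probability $\beta/\pi$.

We use two textbook facts. The first is the Hermite expansion [15, Chapter 11], whose derivation is recalled in the appendix. The second is Hoeffding's inequality [9].

**Lemma 3** *The space of functions with $\langle f,f\rangle<\infty$ is an orthogonal sum $\bigoplus_{k\ge0}\mathcal H_k$, and every $T_\beta$ acts on $\mathcal H_k$ as multiplication by $(\cos\beta)^k$. The space $\mathcal H_0$ consists of the constants, and $\mathcal H_1$ of the linear functions $x\mapsto a\cdot x$.*

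**Lemma 4** *A sum of at most $m$ independent $[0,1]$-valued random variables differs from its mean by more than $a>0$ with probability at most $2e^{-2a^2/m}$.*

## 3 The Integrality Ratio

Fix $\theta\in[\pi/2,\pi)$ and put $Y=X_\theta$. We view $(X,Y)$ as a random edge of a continuous graph on $\mathbb R^d$. When $d$ is large its endpoints make an angle close to $\theta$, so the embedding $x\mapsto x/|x|$ has value close to $(1-\cos\theta)/2$. Theorem 2 will show that no cut has value above $\theta/\pi$.

### 3.1 A Finite Version

We merge points into finitely many classes, and then replace edge weights by random edges. Both devices are standard: see [16, 17] for the first, and compare [3] for the removal of weights.

Given $\delta>0$, choose the following.

- A dimension $d$ such that $\mathbb E\frac{X\cdot Y}{|X||Y|}\le\cos\theta+\delta$. By the law of large numbers, $X\cdot Y/d$, $|X|^2/d$ and $|Y|^2/d$ tend to $\cos\theta$, 1 and 1. So every large $d$ works, by bounded convergence.
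- A finite set $U$ of unit vectors such that every unit vector in $\mathbb R^d$ is within Euclidean distance $\delta$ of $U$.

Let $q(x)$ be the point of $U$ nearest to $x/|x|$, with ties broken by a fixed order and $q(0)$ arbitrary. Moving two unit vectors to their nearest points of $U$ changes their inner product by at most $2\delta$. Hence

$$\mathbb E\,\frac{1-q(X)\cdot q(Y)}2\ \ge\ \frac{1-\cos\theta}2-2\delta.\tag{3}$$

For a large integer $N$, define a random simple graph $G$.

1. The vertices are the pairs $(u,i)$ with $u\in U$ and $1\le i\le N$.
2. Each pair of vertices $(u,i),(v,j)$ with $u\ne v$ is an edge, independently, with probability $w_{uv}=\Pr\big[\{q(X),q(Y)\}=\{u,v\}\big]$.

**Theorem 5** *Fix $\theta\in[\pi/2,\pi)$, $\delta>0$, and $d,U$ as above. With probability tending to 1 as $N\to\infty$, the graph $G$ satisfies*

$$\mathrm{opt}\le\Big(\frac\theta\pi+\delta\Big)N^2\qquad\text{and}\qquad\mathrm{sdp}\ge\Big(\frac{1-\cos\theta}2-3\delta\Big)N^2.$$

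Theorem 1 follows by taking $\theta=\theta^*$ and $\delta$ small. To bound opt we use the following consequence of Theorem 2, in which $f$ need not have mean zero.

**Corollary 6** *For $\theta\in[\pi/2,\pi)$ and every measurable $f:\mathbb R^d\to[-1,1]$,*

$$\mathbb E\,\frac{1-f(X)f(X_\theta)}2\le\frac\theta\pi.$$

**Proof:** Write $f=\sum_kf_k$ with $f_k\in\mathcal H_k$. The function $g(x)=(f(x)-f(-x))/2$ has mean zero and takes values in $[-1,1]$. Since $f(-x)=T_\pi f(x)$, we have $g=\sum_{k\text{ odd}}f_k$. Dropping the nonnegative terms with $k$ even and applying Theorem 2 gives

$$K_f(\theta)\ \ge\sum_{k\text{ odd}}(\cos\theta)^k\langle f_k,f_k\rangle=-K_g(\pi-\theta)\ \ge\ 1-\frac{2\theta}\pi.\qquad\square$$

**Proof of Theorem 5:** Fix an assignment of signs to the vertices, and let $c(u)\in[-1,1]$ be the average sign of the $N$ vertices $(u,i)$. The expected number of edges in this cut is

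$$N^2\sum_{\{u,v\},\,u\ne v}w_{uv}\frac{1-c(u)c(v)}2\ \le\ N^2\,\mathbb E\,\frac{1-c(q(X))\,c(q(Y))}2\ \le\ \frac\theta\pi N^2 .$$

The first inequality adds the nonnegative contribution of the event $q(X)=q(Y)$. The second is Corollary 6 for $f=c\circ q$.

Next assign the vector $u$ to each vertex $(u,i)$. The expected value of this SDP solution is $N^2$ times the left side of (3).

We have considered $2^{|U|N}+1$ random quantities. Each is a sum of at most $|U|^2N^2$ independent $[0,1]$-valued variables. By Lemma 4, the probability that any of them differs from its mean by more than $\delta N^2$ is at most

$$2\big(2^{|U|N}+1\big)\,e^{-2\delta^2N^2/|U|^2},$$

which tends to 0. $\square$

### 3.2 Half-spaces Are Optimal

The first lemma is the argument of Kindler and O'Donnell [13], for a path of two steps.

**Lemma 7** *For every measurable $f:\mathbb R^d\to[-1,1]$ and every $\beta\ge0$, we have $2K_f(\beta)\le1+K_f(2\beta)$. In particular, if (1) holds at $2\beta$, then it holds at $\beta$.*

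**Proof:** For $a,b,c\in[-1,1]$ we have $ab+bc\le|a+c|\le1+ac$, because $(1-a)(1-c)$ and $(1+a)(1+c)$ are nonnegative. Substitute $f(X),f(X_\beta),f(X_{2\beta})$ and take expectations. $\square$

The second lemma compares other angles with $\pi/4$. The coefficient in it is chosen so that the two operators cancel on $\mathcal H_2$.

**Lemma 8** *Let $\pi/4\le\beta<\pi/2$ and put*

$$A=T_\beta-2\cos^2\!\beta\;T_{\pi/4}.$$

*For every measurable $f:\mathbb R^d\to[-1,1]$ of mean zero, there is a half-space function $h$ with $\langle f,Af\rangle\le\langle h,Ah\rangle$.*

**Proof:** Choose a unit vector $e$ such that $\mathbb E[f(X)X]$ is a nonnegative multiple of $e$, and let $h(x)=\operatorname{sign}(e\cdot x)$. Then $h$ has mean zero, and $\mathbb E[h(X)X]$ is a positive multiple of $e$. So for some $t\ge0$ the function $f-th$ is orthogonal to $\mathcal H_0$ and $\mathcal H_1$.

On $\mathcal H_k$ with $k\ge2$, the operator $A$ multiplies by

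$$\cos^2\!\beta\,\Big((\cos\beta)^{k-2}-(\cos\tfrac\pi4)^{k-2}\Big)\le0 .$$

Therefore

$$\langle f-th,\,A(f-th)\rangle\le0.\tag{4}$$

Next we check that $Ah$ has the sign of $h$. Let $\psi(s)=\mathbb E\operatorname{sign}(s+e\cdot Z)$. This function is odd. For $s\ge0$ it equals $\sqrt{2/\pi}\int_0^se^{-z^2/2}\,dz$, so it is nonnegative and concave there. By the definition of $T_\beta$,

$$Ah(x)=\psi(s\cot\beta)-2\cos^2\!\beta\;\psi(s),\qquad s=e\cdot x .$$

We have $2\cos^2\beta=\sin2\beta\,\cot\beta\le\cot\beta\le1$. For $s\ge0$, concavity and $\psi(0)=0$ then give

$$\psi(s\cot\beta)\ \ge\ \cot\beta\;\psi(s)\ \ge\ 2\cos^2\!\beta\;\psi(s).$$

Since $\psi$ is odd, $h\cdot Ah=|Ah|$ everywhere. Put $M=\langle h,Ah\rangle=\mathbb E|Ah(X)|\ge0$. As $|f|\le1$, we have $\langle f,Ah\rangle\le M$. Expanding (4) now yields

$$\langle f,Af\rangle\ \le\ 2t\langle f,Ah\rangle-t^2M\ \le\ (2t-t^2)M\ \le\ M.\qquad\square$$

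**Proof of Theorem 2:** By independence, $K_f(\pi/2)=(\mathbb Ef(X))^2=0$. So (1) holds at $\pi/2$, and Lemma 7 gives $K_f(\pi/4)\le1/2$.

For $\pi/4\le\beta<\pi/2$, take $A$ and $h$ from Lemma 8. Using (2),

$$\begin{aligned}K_f(\beta)&=\langle f,Af\rangle+2\cos^2\!\beta\;K_f(\pi/4)\\&\le\langle h,Ah\rangle+2\cos^2\!\beta\;K_h(\pi/4)=K_h(\beta)=1-\frac{2\beta}\pi .\end{aligned}$$

Every angle in $(0,\pi/4)$ is obtained from one in $[\pi/4,\pi/2)$ by repeated halving, so Lemma 7 covers the remaining cases. $\square$

This also completes the proof of Theorem 1.

## 4 Conclusions

At the angle $\pi-\theta^*$, the quadratic form in (1) is a sum of two forms, and half-spaces maximize each of them among $[-1,1]$-valued functions of mean zero. For one form the reason is a triangle inequality. For the other it is that the form is nonpositive once the linear part is removed. The function $f$ is compared with a single explicit half-space, so we never have to deform it or to prove that a maximizer exists.

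The argument uses the mean zero hypothesis, and does not give Borell's theorem for sets of arbitrary measure. MAX CUT does not need that generality, because Corollary 6 passes to the odd part of the cut. The two further results of [6], on triangle constraints and on rounding by the best hyperplane, are not treated here.

## 5 Appendix – the Hermite expansion

We recall the classical derivation of Lemma 3. For $a\in\mathbb R^d$, expand

$$F_a(x)=\exp\big(a\cdot x-|a|^2/2\big)=\sum_m\frac{a^m}{m!}H_m(x),$$

where $m$ ranges over multi-indices. Each $H_m$ equals $x^m$ plus terms of lower degree. So the $H_m$ span the polynomials, which are dense in $L^2$ of Gaussian measure. Let $\mathcal H_k$ be the span of the $H_m$ with $|m|=k$. For $k=0$ this is the span of 1, and for $k=1$ it is the span of $x_1,\dots,x_d$.

The formula $\mathbb E\exp(a\cdot Z)=\exp(|a|^2/2)$ gives

$$\langle F_a,F_b\rangle=\exp(a\cdot b)\qquad\text{and}\qquad T_\beta F_a=F_{a\cos\beta}.$$

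Comparing coefficients in the first identity shows that the $H_m$ are orthogonal. Comparing them in the second gives $T_\beta H_m=(\cos\beta)^{|m|}H_m$. Finally, $T_\beta$ is a contraction by Jensen's inequality, so it acts term by term on every expansion. $\square$
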